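# Sharp conditions on the bases for covariate–specific ROC curves built from pointwise consistent fits

Claude

*Autonomous unpublished manuscript*

**MSC:** 62G20, 62G35, 62R10

**Keywords:** Basis dimension, Functional covariates, Residual empirical distribution, ROC curves

## Abstract

Estimators of the covariate–specific ROC curve based on the residuals of a functional partial linear model are considered. When the scale estimator is consistent and the regression estimator is consistent at each fixed covariate, the weighted empirical distribution of the residuals is known to be consistent if fixed bases with $o(n)$ elements are used. It is shown that $O(n)$ elements may be used, whatever the bases and the covariate distribution, and that no weaker condition on the dimensions alone is enough. Keeping $O(n)$ elements for the nonparametric component, a necessary and sufficient condition on the basis of the functional slope is then obtained. For a Wiener covariate and $p$ splines with equally spaced knots, convergence in probability is guaranteed exactly when $\log p=o(\sqrt n)$. Necessity refers to the worst pointwise consistent estimator, and presupposes that the bases admit one with consistent fitted values. Beyond the threshold, in functional linear models with centred Gaussian curves, nested bases and finite error variance, pointwise consistent estimators can be modified so that they remain pointwise consistent, while the estimated area under the curve tends to one wherever the diseased regression function exceeds the healthy one.

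## 1. Introduction

The ROC curve describes how well a continuous marker separates diseased from healthy subjects. This ability often depends on other characteristics of the subject, which leads to the covariate–specific, or conditional, ROC curve (Pepe, 2003). In the induced methodology, a location–scale regression model is fitted in each population. The curve is then assembled from the two fits and the two residual distributions, see Pepe (1998) and González-Manteiga et al. (2011). Inácio et al. (2012) brought functional covariates into this approach. Bianco et al. (2022) gave a robust version, in which large residuals are downweighted as in Gervini and Yohai (2002).

Bianco and Boente (2023) extended the robust procedure to functional partial linear models. Their consistency result is not tied to a particular fitting method. It covers every estimator that converges at each fixed covariate and is a combination of $o(n)$ fixed basis functions. Some restriction of this kind is needed, because residuals are computed at the very points used for fitting, where the fit may behave differently. Our aim is to find the exact restriction.

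Residual empirical processes with increasing dimension were studied by Portnoy (1986) and Mammen (1996) for $M$-estimators. In functional linear models, Neumeyer and Selk (2024) assume that the slope estimator is consistent in norm and satisfies a Donsker condition. Hörmann et al. (2021) estimate conditional distributions under two separate assumptions, namely consistent prediction out of sample and in sample, and verify both for a principal components estimator.

The work on benign overfitting shows that the first of these properties does not imply the second, see Belkin et al. (2019) and Bartlett et al. (2020). Under distributional conditions on the features, Muthukumar et al. (2020) showed that a linear interpolator needs many more than $n$ features to have a small prediction error. To our knowledge, it has not been determined when pointwise consistency forces the residuals of every estimator to be consistent.

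Our first result replaces $o(n)$ by $O(n)$ for arbitrary bases and covariates, and shows that this is the best condition involving only the dimensions. For a given functional covariate much more may be allowed. When the nonparametric component uses $O(n)$ functions, our second result characterizes the admissible spaces for the slope, without moment assumptions.

For centred Gaussian curves, the characterization depends only on the trace $\tau_n$ of the square root of the projected covariance operator. Convergence in probability is guaranteed if and only if $\tau_n=o(\sqrt n)$. For nested spaces, almost sure convergence is guaranteed if and only if $\sum_n\tau_n^2/n^2<\infty$. The necessity statements concern the worst pointwise consistent estimator, and assume that the spaces contain at least one estimator with consistent fitted values.

Section 2 describes the estimators and the assumptions, and Section 3 contains the general results. Gaussian covariates are treated in Section 4, where we also show how large the error of the ROC curve can be beyond the threshold. Section 5 collects some comments. All proofs are in the Appendix.

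## 2. The conditional ROC curve

### 2.1. Model and estimators

Let $\mathbb H=L^2(0,1)$. For the diseased and healthy populations, $j=D,H$, the marker satisfies

$$Y_j=\mu_{0,j}(\mathbf X_j)+\sigma_{0,j}\,\epsilon_j,\qquad \mu_{0,j}(v,\mathbf z)=\langle v,\beta_{0,j}\rangle+\eta_{0,j}(\mathbf z),\tag{1}$$

where $\mathbf X_j=(V_j,\mathbf Z_j)\in\mathbb H\times[0,1]^q$, $\beta_{0,j}\in\mathbb H$, $\sigma_{0,j}>0$ and $\epsilon_j\sim G_j$ is independent of $\mathbf X_j$. The conditional ROC curve is

$$\mathrm{ROC}_{\mathbf x}(p)=1-G_D\left(\frac{\mu_{0,H}(\mathbf x)-\mu_{0,D}(\mathbf x)}{\sigma_{0,D}}+\frac{\sigma_{0,H}}{\sigma_{0,D}}\,G_H^{-1}(1-p)\right).\tag{2}$$

It is summarized by the area $\mathrm{AUC}_{\mathbf x}=\int_0^1\mathrm{ROC}_{\mathbf x}(p)\,dp$ and the Youden index $\mathrm{YI}_{\mathbf x}=\sup_p\{\mathrm{ROC}_{\mathbf x}(p)-p\}$.

We drop the index $j$ when a single population is involved. Let $(Y_i,\mathbf X_i)$, $i\ge1$, be i.i.d. observations. From the first $n$ of them we compute a scale $\widehat\sigma_n>0$ and a fit

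$$\widehat\mu_n(v,\mathbf z)=\langle v,\widehat\beta_n\rangle+\widehat\eta_n(\mathbf z),\qquad \widehat\beta_n\in\mathcal M_n,\quad\widehat\eta_n\in\mathcal S_n.$$

Here $\mathcal M_n$ is a closed subspace of $\mathbb H$ and $\mathcal S_n$ is a linear space of Borel functions. Both are non-random, with dimensions $p_{1,n}\le\infty$ and $p_{2,n}<\infty$. With $\widehat\epsilon_i=(Y_i-\widehat\mu_n(\mathbf X_i))/\widehat\sigma_n$, the error distribution is estimated by

$$\widehat G_n(s)=\frac{\sum_{i=1}^n w(\widehat\epsilon_i/\gamma_n)\,\mathbb I_{\{\widehat\epsilon_i\le s\}}}{\sum_{i=1}^n w(\widehat\epsilon_i/\gamma_n)},\tag{3}$$

where $w$ is a weight function and $\gamma_n$ is a possibly random cut–off. If all the weights vanish, $\widehat G_n$ is any distribution function. Substitution in (2) gives $\widehat{\mathrm{ROC}}_{\mathbf x}$, and hence $\widehat{\mathrm{AUC}}_{\mathbf x}$ and $\widehat{\mathrm{YI}}_{\mathbf x}$.

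### 2.2. Assumptions and stability

Write $\rho(u)=\min(1,|u|)$, $P_nf=n^{-1}\sum_{i\le n}f(\mathbf X_i)$ and $Pf=\mathbb Ef(\mathbf X)$, with $f$ held fixed in the expectation. We say that the fitted values are consistent when

$$P_n\,\rho(\widehat\mu_n-\mu_0)\longrightarrow0.\tag{4}$$

We will use the following assumptions.

**C1** $G$ is continuous, $w:\mathbb R\to[0,1]$ is measurable and continuous at $0$ with $w(0)=1$, and $\gamma_n\xrightarrow{a.s.}\infty$.

**C2** $\widehat\sigma_n\xrightarrow{a.s.}\sigma_0$ and, for each fixed $\mathbf x$, $\widehat\mu_n(\mathbf x)\xrightarrow{a.s.}\mu_0(\mathbf x)$.

**C3** Some sequence of estimators with values in $(\mathcal M_n,\mathcal S_n)$ satisfies C2 and satisfies (4) almost surely.

Assumption C1 includes the weights of Bianco and Boente (2023) and the classical choice $w\equiv1$, while C2 is their assumption A4. Assumption C3 is used only for necessity. It holds if some estimator satisfies $|\widehat\sigma_n-\sigma_0|+\|\widehat\beta_n-\beta_0\|+\|\widehat\eta_n-\eta_0\|_\infty\xrightarrow{a.s.}0$.

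We call the spaces $(\mathcal M_n,\mathcal S_n)$ *strongly stable* if $\|\widehat G_n-G\|_\infty\to0$ almost surely for every estimator satisfying C2. We call them *weakly stable* if the convergence holds in probability for every such estimator. In these terms, Proposition 1 of Bianco and Boente (2023) gives strong stability when $p_{1,n}+p_{2,n}=o(n)$.

The next result connects stability with the ROC curve. Part (b) is essentially Theorem 1 of that paper.

**Proposition 1.** *Assume C1 and C2 in both populations. The following statements hold both for almost sure convergence and for convergence in probability.*

*(a) If (4) holds, then $\|\widehat G_n-G\|_\infty\to0$.*

*(b) If $G_H$ is strictly increasing and $\|\widehat G_j-G_j\|_\infty\to0$ for $j=D,H$, then $\|\widehat{\mathrm{ROC}}_{\mathbf x}-\mathrm{ROC}_{\mathbf x}\|_\infty\to0$ for each $\mathbf x$. Hence $\widehat{\mathrm{AUC}}_{\mathbf x}$ and $\widehat{\mathrm{YI}}_{\mathbf x}$ are consistent.*

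*(c) Let $G_D$ and $G_H$ be strictly increasing, and let $\|\widehat G_j-G_j\|_\infty\to0$ in one population. If $\|\widehat{\mathrm{ROC}}_{\mathbf x}-\mathrm{ROC}_{\mathbf x}\|_\infty\to0$ for some $\mathbf x$, then $\|\widehat G_j-G_j\|_\infty\to0$ in the other population too.*

Under the conditions of (c), each counterexample to stability below makes the ROC estimator inconsistent at every $\mathbf x$.

## 3. Conditions on the bases

### 3.1. The best condition on the dimensions

**Theorem 1.** *Assume C1.*

*(a) Let $p_{1,n}+p_{2,n}=O(n)$. For any distribution of $\mathbf X$, if $P\rho(\widehat\mu_n-\mu_0)\to0$ almost surely or in probability, then (4) holds in the same sense. In particular, the spaces are strongly stable.*

*(b) Let $\mathcal M_n$ be any finite–dimensional spaces with $\limsup p_{1,n}/n=\infty$. There is a centred Gaussian $V$ with injective covariance operator such that weak stability fails in every model with this covariate satisfying C3.*

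*(c) Let $q=1$ and let $Z$ be uniform. Let $\mathcal S_n$ be the splines of a fixed order with equally spaced knots. If $\limsup p_{2,n}/n=\infty$ and C3 holds, then weak stability fails.*

The proof in Bianco and Boente (2023) rests on a uniform law of large numbers over all candidate fits. Such a law is false in general when the dimension is proportional to $n$, since the spaces may then interpolate the whole sample. Part (a) shows that such fits cannot also predict well. For independent data and fixed spaces of dimension $O(n)$, consistency out of sample therefore implies consistency in sample, with no condition on the design.

### 3.2. An exact criterion for the functional slope

Let $\mathcal T$ be the set of non-negative self-adjoint trace class operators on $\mathbb H$. For $B\in\mathcal T$ and a subspace $\mathcal M$, define

$$Q(v;B,\mathcal M)=\sup_{b\in\mathcal M}\frac{\langle v,b\rangle^2}{\langle b,Bb\rangle},\qquad\text{with }0/0=0.$$

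This is the squared Mahalanobis length of the projection of $v$ on $\mathcal M$, relative to an auxiliary process with covariance $B$. Consider the following conditions.

**S** There is $B\in\mathcal T$ such that $Q(V;B,\mathcal M_n)=O_{\mathbb P}(n)$.

**W** There are $B_n\in\mathcal T$ with $\operatorname{tr}B_n\to0$ such that $Q(V;B_n,\mathcal M_n)=O_{\mathbb P}(n)$.

**Theorem 2.** *Assume C1 and $p_{2,n}=O(n)$. Let the distribution of $\mathbf X$ be arbitrary.*

*(a) Under S, every estimator satisfying C2 satisfies (4) almost surely. Under W, it satisfies (4) in probability, even if C2 holds only in probability. The spaces $\mathcal M_n$ may be infinite–dimensional.*

*(b) Let the spaces $\mathcal M_n$ be finite–dimensional and assume C3. Then strong stability is equivalent to S, and weak stability is equivalent to W.*

The counterexamples in (b) add a single term to the slope of any estimator as in C3. This term depends on the observed curves and on their distribution, but not on the responses or the unknown parameters.

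Part (a) is also a lower bound valid for all fitting methods. Under W, a fit in these spaces that passes through a fixed positive fraction of the observations must be inconsistent at some fixed covariate. Indeed, (4) and the continuity of $G$ force the fraction of zero residuals to vanish.

## 4. Gaussian functional covariates

### 4.1. Explicit thresholds

Assume that $\mathbb E\|V\|^2<\infty$. Let $\Gamma=\mathbb E(V\otimes V)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenfunctions $\phi_k$. If $\Pi_{\mathcal M}$ is the orthogonal projection on $\mathcal M$, put

$$\tau(\mathcal M)=\operatorname{tr}\big\{(\Pi_{\mathcal M}\Gamma\Pi_{\mathcal M})^{1/2}\big\},\qquad\tau_n=\tau(\mathcal M_n).$$

The spaces are *nested* if $\mathcal M_n\subset\mathcal M_{n+1}$ for all $n$.

**Theorem 3.** *Let $V$ be centred Gaussian and let the spaces $\mathcal M_n$ be finite–dimensional.*

*(a) W holds if and only if $\tau_n=o(\sqrt n)$.*

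*(b) For nested spaces, S holds if and only if $\sum_n\tau_n^2/n^2<\infty$.*

*In both cases, the "if" part holds for every $V$ with $\mathbb E\|V\|^2<\infty$.*

**Corollary 1.** *Assume C1 and $p_{2,n}=O(n)$. In (b) and (c), assume also C3.*

*(a) If $\mathbb E\|V\|^2<\infty$ and $\sum_k\lambda_k^{1/2}<\infty$, then strong stability holds with $\mathcal M_n=\mathbb H$.*

*(b) Let $V$ be centred Gaussian with $\lambda_k\asymp k^{-a}$, $1<a<2$, and let $\mathcal M_n$ be spanned by the first $p_{1,n}$ eigenfunctions. Then weak stability holds if and only if $p_{1,n}=o(n^{1/(2-a)})$.*

*(c) Let $V$ be a Wiener process and let $\mathcal M_n$ be the splines of a fixed order with equally spaced knots. Then weak stability holds if and only if $\log p_{1,n}=o(\sqrt n)$. For nested spaces, strong stability holds if and only if $\sum_n(\log p_{1,n})^2/n^2<\infty$.*

Part (a) places no restriction on the slope, so it includes data–driven bases and penalized estimators that satisfy C2. Part (c) separates the two notions of stability. With dyadic knots, the choice $p_{1,n}\asymp\exp\{(n/\log n)^{1/2}\}$ is weakly but not strongly stable.

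### 4.2. The ROC curve beyond the threshold

The counterexamples of Theorem 2 affect part of the residuals along a subsequence. For Gaussian curves, a one-step $M$-estimator can distort almost all the residuals at all large sample sizes.

**Theorem 4.** *Assume C1 and the model $Y=\alpha_0+\langle V,\beta_0\rangle+\sigma_0\epsilon$, with $V$ centred Gaussian and $\mathcal S_n$ the constants. Let the spaces $\mathcal M_n$ be nested and finite–dimensional, with $\liminf\tau_n/\sqrt n>0$. Let $\psi$ be a Lipschitz function, and assume that $\psi$ is bounded or that $\mathbb E\epsilon^2<\infty$.*

*From any estimator satisfying C2 one can construct, using $\Gamma$, another estimator in the same spaces that satisfies C2 and for which, almost surely, $\widehat G_n$ converges weakly to the distribution of $\epsilon-\psi(\epsilon)$.*

Suppose that these conditions hold in both populations. If the error variances are finite, the choice $\psi(u)=u$ makes both residual distributions collapse at zero. By (2),

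$$\widehat{\mathrm{AUC}}_{\mathbf x}\xrightarrow{a.s.}1\quad\text{and}\quad\widehat{\mathrm{YI}}_{\mathbf x}\xrightarrow{a.s.}1\qquad\text{whenever }\mu_{0,D}(\mathbf x)>\mu_{0,H}(\mathbf x),$$

however small the difference may be.

For a second example, let the two populations follow the same model with standard normal errors, so that $\mathrm{AUC}_{\mathbf x}=1/2$. Take $\psi\equiv a$ in the healthy population and $\psi\equiv0$ in the diseased one. Then $\widehat{\mathrm{AUC}}_{\mathbf x}\xrightarrow{a.s.}\Phi(a/\sqrt2)$ for every $\mathbf x$. A useless marker can thus appear almost perfect, although both regression functions are consistently estimated at every covariate.

## 5. Final comments

We have determined how far the dimension condition of Bianco and Boente (2023) can be relaxed under their assumption on the fit. Without information on the covariates, the limit is $O(n)$. For a given functional covariate, the limit for the slope is described by S and W, and for Gaussian curves it is governed by the square roots of the eigenvalues.

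Our negative results concern the whole class of estimators satisfying C2. They do not show that the usual $MM$-estimators fail. The difficulty disappears if the fit is consistent in norm, or if the residuals come from observations not used for fitting. We have not given a distribution–dependent criterion for general spaces $\mathcal S_n$, nor have we studied rates of convergence.

## A. Proofs

Throughout, $s_1,s_2,\dots$ are independent random signs, independent of everything else. For two arrays we write $a_i\approx b_i$ if $n^{-1}\sum_{i\le n}\rho(a_i-b_i)\to0$.

We use the following consequence of the bounded differences inequality. If $T_n$ is the supremum of $P_nf$ over a non-random class of $[0,1]$-valued functions, which may depend on $n$, then

$$T_n-\mathbb ET_n\xrightarrow{a.s.}0.\tag{A.1}$$

This inequality and the symmetrization and contraction inequalities can be found in Boucheron et al. (2013). All our suprema can be restricted to countable dense sets, and an empty supremum is $0$.

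**Lemma A.1.** *Assume C1. Fix a sample path with $\gamma_n\to\infty$ and a subsequence along which $\widehat\epsilon_i\approx e_i$, where the empirical distributions of the $e_i$ are tight. Along it, $\int f\,d\widehat G_n-n^{-1}\sum_if(e_i)\to0$ for every bounded Lipschitz $f$.*

**Proof.** The unweighted empirical distributions $\widehat F_n$ of the residuals are tight and satisfy the assertion. By tightness, the mean $\overline w_n$ of the weights in (3) tends to $1$. The total variation distance between $\widehat F_n$ and $\widehat G_n$ is at most $1-\overline w_n$. □

**Proof of Proposition 1.** We argue on a fixed sample path. The statements in probability follow by passing to subsequences.

(a) Since $\widehat\epsilon_i=\{\sigma_0\epsilon_i-(\widehat\mu_n-\mu_0)(\mathbf X_i)\}/\widehat\sigma_n$, we have $\widehat\epsilon_i\approx\epsilon_i$. Lemma A.1 gives weak convergence, which is uniform because $G$ is continuous.

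(b) Let $u(p)$ be the argument of $G_D$ in (2) and let $\widehat u(p)$ be its estimate. The function $u$ is a decreasing homeomorphism of $(0,1)$ onto $\mathbb R$. Convergence of quantiles gives $\widehat u(p)\to u(p)$. Hence the monotone functions $\widehat{\mathrm{ROC}}_{\mathbf x}$ converge pointwise to a continuous distribution function on $[0,1]$, and therefore uniformly.

(c) We know that $\widehat G_D(\widehat u(p))\to G_D(u(p))$ for all $p$. If $\widehat G_D$ is consistent, strict monotonicity of $G_D$ gives $\widehat u(p)\to u(p)$, so the quantiles of $\widehat G_H$ converge to those of $G_H$. If $\widehat G_H$ is consistent, then $\widehat u(p)\to u(p)$. Since $u$ is onto, monotonicity gives $\widehat G_D\to G_D$ everywhere. □

The next lemma uses the swapping argument of Vapnik and Chervonenkis (1971) with a long auxiliary sample, as in Komlós et al. (1992). Here the auxiliary sample serves to reduce the dimension.

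**Lemma A.2.** *Let $\mathcal F_n$ be linear spaces of measurable functions with $\dim\mathcal F_n\le Ln$, and put*

$$T_n(t)=\sup\{P_n\rho(f):f\in\mathcal F_n,\ P\rho(f)\le t\}.$$

*For each $\delta\in(0,1/4)$ there is $t>0$ such that $\limsup_nT_n(t)\le4\delta$ almost surely.*

**Proof.** By (A.1), it is enough to show that $\mathbb P(T_n(t)>4\delta)\le1/2$ for large $n$. Let $m\ge64$ be an integer and let $0<\theta\le\delta^3/22$, both to be chosen below. Put $N=2mn$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ on $\{(f(\mathbf X_i))_{i\le N}:f\in\mathcal F_n\}$. Split such a vector as $(\mathbf f',\mathbf f'')$, with $\mathbf f'\in\mathbb R^{2n}$, and split $\Pi$ into the corresponding blocks. Exchangeability gives $\mathbb E\operatorname{tr}\Pi_{11}\le Ln/m$. Thus the event

$$\Omega_n=\{\operatorname{tr}\Pi_{11}\le Ln/\sqrt m\}$$

has probability at least $7/8$.

Let $E$ be spanned by the eigenvectors of $\Pi_{11}$ with eigenvalue larger than $1/2$, so that $\dim E\le2\operatorname{tr}\Pi_{11}$. We have $(I-\Pi_{11})\mathbf f'=\Pi_{12}\mathbf f''$. Projecting on $E^\perp$ and inverting $I-\Pi_{11}$ there, we obtain a matrix $A$ with $\|A\|\le2$ such that $\mathbf f'-A\mathbf f''\in E$ for all $f\in\mathcal F_n$. Define

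$$\mathcal U=\{\mathbf e+A\mathbf y:\ \mathbf e\in E,\ \mathbf y\text{ has at most }\theta n\text{ non-zero entries}\}.$$

On $\{T_n(t)>4\delta\}$, choose $f$, measurably in $\mathbf X_1,\dots,\mathbf X_n$, with $P\rho(f)\le t$ and $P_n\rho(f)>4\delta$. By Markov's inequality, outside an event of probability at most $2mt/\theta$ we have

$$\sum_{n<i\le N}\rho(f(\mathbf X_i))\le\theta n.$$

In that case at most $\theta n$ entries of $\mathbf f''$ exceed $1$ in absolute value, and the others have sum of squares at most $\theta n$. Hence some $\mathbf g\in\mathcal U$ satisfies $\|\mathbf f'-\mathbf g\|^2\le4\theta n$.

At least $2\delta n$ indices $i\le n$ have $|f(\mathbf X_i)|>2\delta$. Therefore $|g_i|>\delta$ for at least $2\delta n-4\theta n/\delta^2$ indices $i\le n$. For $n<i\le2n$, the inequality $|g_i|>\delta$ requires $|f(\mathbf X_i)|>\delta/2$ or $|f(\mathbf X_i)-g_i|>\delta/2$, so it holds at most $2\theta n/\delta+16\theta n/\delta^2$ times. Since $\theta\le\delta^3/22$,

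$$\sum_{i=1}^n\left(\mathbb I_{\{|g_i|>\delta\}}-\mathbb I_{\{|g_{n+i}|>\delta\}}\right)\ge\delta n\quad\text{for some }\mathbf g\in\mathcal U.\tag{A.2}$$

On $\Omega_n$, the set $\mathcal U$ is a union of at most $(2em/\theta)^{\theta n}$ subspaces of dimension at most $\kappa n$, where $\kappa=2L/\sqrt m+\theta$. Within a subspace, the sets $\{i:g_i>\delta\}$ form a class of VC dimension at most $\kappa n$ (Wenocur and Dudley, 1981), and so do the sets $\{i:g_i<-\delta\}$. For $\kappa\le1$, Sauer's lemma bounds the number of sets $\{i:|g_i|>\delta\}$, $\mathbf g\in\mathcal U$, by

$$\exp\big[n\{\theta\log(2em/\theta)+2\kappa\log(2e/\kappa)\}\big].$$

Choose first $m$ large and then $\theta$ small, so that this is at most $\exp(\delta^2n/4)$.

Now exchange $\mathbf X_i$ and $\mathbf X_{n+i}$ whenever $s_i=-1$. This preserves the distribution of the sample and the event $\Omega_n$, and permutes the coordinates of $\mathcal U$ in the same way. For each of the sets just counted, Hoeffding's inequality bounds the conditional probability of the inequality in (A.2) by $\exp(-\delta^2n/2)$. Consequently,

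$$\mathbb P(T_n(t)>4\delta)\le1/8+2mt/\theta+\exp(-\delta^2n/4).$$

The choice $t=\theta/(16m)$ completes the proof. □

**Proof of Theorem 1(a).** Apply Lemma A.2 to the space spanned by $\mu_0$ and all candidate fits. Under C2, Fubini's theorem and dominated convergence give $P\rho(\widehat\mu_n-\mu_0)\xrightarrow{a.s.}0$. Stability then follows from Proposition 1(a). □

The Gaussian averaging in the next lemma is familiar from the theorem of Sazonov (1958). We write $\|b\|_B^2=\langle b,Bb\rangle$.

**Lemma A.3.** *Under C2, $\|\widehat\beta_n-\beta_0\|_B\xrightarrow{a.s.}0$ for each $B\in\mathcal T$. If C2 holds in probability, so does the conclusion.*

**Proof.** Taking $v=0$ in C2 shows that $\widehat\eta_n$ is pointwise consistent. Hence $\langle v,\widehat\beta_n-\beta_0\rangle\to0$ for each $v$. Let $\xi$ be an independent centred Gaussian element with covariance $B$. By Fubini's theorem and dominated convergence, $\mathbb E_\xi\,\rho(\langle\xi,\widehat\beta_n-\beta_0\rangle)\to0$ in the stated sense. Given the data, the inner product is centred normal with variance $\|\widehat\beta_n-\beta_0\|_B^2$. □

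**Proof of Theorem 2(a).** Lemma A.2 gives $P_n\rho(\widehat\eta_n-\eta_0)\to0$, so we only need to treat the slope.

Assume S. Enlarging $B$ decreases $Q$, so we may suppose that $B$ is injective and $B\ge\mathbb E\{V\otimes V/(1+\|V\|^2)\}$. Fix $\delta>0$. Choose $R$ and $L$ such that $\mathbb P(\|V\|>R)\le\delta$ and, for large $n$, $\mathbb P(V\notin A_n)\le\delta$, where $A_n=\{v:Q(v;B,\mathcal M_n)\le Ln\}$. For $t>0$, let

$$\mathcal B_n=\{b\in\mathcal M_n:\|b-\beta_0\|_B\le t\},\qquad T_n=\sup_{b\in\mathcal B_n}P_n\rho(\langle V,b-\beta_0\rangle).$$

Every $b\in\mathcal B_n$ satisfies $P\rho(\langle V,b-\beta_0\rangle)\le\delta+t\sqrt{1+R^2}$. If $\mathcal B_n$ is not empty, fix $b_n\in\mathcal B_n$. Symmetrization and contraction, in their forms without absolute values, give

$$\mathbb ET_n\le2\delta+t\sqrt{1+R^2}+\frac2n\,\mathbb E\sup_{b\in\mathcal B_n}\sum_{i=1}^ns_i\,\mathbb I_{A_n}(V_i)\langle V_i,b-b_n\rangle.$$

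We have replaced $\beta_0$ by $b_n$ in the last sum, which does not change its expectation over the signs.

On the inner product space $(\mathcal M_n,\|\cdot\|_B)$, the functional $\langle V_i,\cdot\rangle$ has squared norm $Q(V_i;B,\mathcal M_n)$. Also $\|b-b_n\|_B\le2t$. The expected supremum is therefore at most $2t(n\cdot Ln)^{1/2}$. By (A.1), almost surely,

$$\limsup_nT_n\le2\delta+t\sqrt{1+R^2}+4t\sqrt L.$$

Lemma A.3 shows that $\widehat\beta_n\in\mathcal B_n$ eventually. Letting $t\to0$ and then $\delta\to0$ proves (4).

Under W, every subsequence has a further one along which $\sum\operatorname{tr}B_n<\infty$. Condition S holds along it with $B=\sum B_n$. After enlarging $B$ as above, pass to a further subsequence along which $\|\widehat\beta_n-\beta_0\|_B\xrightarrow{a.s.}0$. The preceding argument applies there, which proves convergence in probability. □

For necessity we use a separation argument of the kind found in Pietsch (1967).

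**Lemma A.4.** *Let $\mathcal C$ be a convex set of non-negative finite rank operators on a separable Hilbert space, and let $a>0$. Suppose that $\inf_{C\in\mathcal C}\operatorname{tr}(BC)\le1$ for every injective non-negative $B$ with $\operatorname{tr}B\le2a$. Then $\inf_{C\in\mathcal C}\|C\|\le1/a$.*

**Proof.** Suppose that $r=\inf_{\mathcal C}\|C\|>0$. In the space of compact self-adjoint operators, separate $\mathcal C$ from the open ball of radius $r$. This gives a self-adjoint $A$ with $\operatorname{tr}|A|=1$ and $\operatorname{tr}(AC)\ge r$ on $\mathcal C$. Take $B=a(|A|+B_0)$, where $B_0\ge0$ is injective with trace $1$. Then $\operatorname{tr}(BC)\ge ar$ on $\mathcal C$, so $ar\le1$. □

**Proof of Theorem 2(b).** Sufficiency follows from part (a) and Proposition 1(a). The proof of necessity has five steps and does not use the condition on $p_{2,n}$.

*Step 1: selectors.* A $\delta$-selector in a finite–dimensional space $\mathcal K$ is a bounded measurable map $U:\mathbb H\to\mathcal K$ such that

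$$\langle v,U(v)\rangle\in\{0,1\}\ \text{ for all }v,\qquad\mathbb P(\langle V,U(V)\rangle=1)\ge\delta.$$

Put $C(n,U)=n\,\mathbb E\{U(V)\otimes U(V)\}$.

Suppose that the compression $B_{\mathcal K}$ of $B$ to $\mathcal K$ is invertible and that $\mathbb P(Q(V)>n)\ge\delta$, where $Q(v)=Q(v;B,\mathcal K)=\langle v,B_{\mathcal K}^{-1}\Pi_{\mathcal K}v\rangle$. Then

$$U(v)=\mathbb I_{\{Q(v)>n\}}\,B_{\mathcal K}^{-1}\Pi_{\mathcal K}v\,/\,Q(v)$$

is a $\delta$-selector with $\|U(v)\|_B^2\le1/n$. In particular, $\operatorname{tr}\{B\,C(n,U)\}\le1$.

In Steps 2 and 3 we find $\delta,c>0$ and random pairs $(N_k,U_k)$, independent of the data and each taking finitely many values. They are such that $N_1<N_2<\dots$, $U_k$ is a $\delta$-selector in $\mathcal M_{N_k}$, and $C_k=\mathbb E\,C(N_k,U_k)$ satisfies

$$\sum_k\langle v,C_kv\rangle\le c\|v\|^2\qquad\text{for all }v\in\mathbb H.\tag{A.3}$$

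*Step 2: S fails.* There is $\delta>0$ such that, for every $B\in\mathcal T$, $\mathbb P(Q(V;B,\mathcal M_n)>n)\ge\delta$ for infinitely many $n$. Otherwise, for each $l$ some $B_l$ would make this probability eventually smaller than $1/l$. Then S would hold with $B=\sum_lc_lB_l$, for sufficiently small $c_l>0$.

Given $n_0$, let $\mathcal C$ be the convex hull of the operators $C(n,U)$, where $n>n_0$ and $U$ is a $\delta$-selector in $\mathcal M_n$. By Step 1, Lemma A.4 applies for every $a$. Thus some element of $\mathcal C$ has norm at most $2^{-k}$, and its weights define the distribution of $(N_k,U_k)$. Proceed recursively, with $n_0$ the largest value of $N_{k-1}$. This gives (A.3).

*Step 3: W fails.* There are $\delta>0$ and infinitely many $n$ such that $\mathbb P(Q(V;B,\mathcal M_n)>n)\ge2\delta$ for all $B\in\mathcal T$ with $\operatorname{tr}B\le\delta$. Otherwise a diagonal choice would give W.

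Let $\mathcal L\subset\mathbb H$ have dimension at most $d$, with $d\ge1$. Put $\mathcal K=\mathcal M_n\cap\mathcal L^\perp$ and $\mathcal K'=\mathcal M_n\ominus\mathcal K$, so that $\dim\mathcal K'\le d$. For $B'$ positive definite on $\mathcal K$ with $\operatorname{tr}B'\le\delta/4$, take $B=2B'\Pi_{\mathcal K}+\{\delta/(2d)\}\Pi_{\mathcal K'}$. Then $\operatorname{tr}B\le\delta$ and

$$Q(V;B,\mathcal M_n)\le\tfrac12Q(V;B',\mathcal K)+2d\|V\|^2/\delta.$$

Choose one of the above $n$ so large that $\mathbb P(4d\|V\|^2>\delta n)\le\delta$. Then $\mathbb P(Q(V;B',\mathcal K)>n)\ge\delta$ for every such $B'$. By Step 1 and Lemma A.4, a finite mixture of $\delta$-selectors in $\mathcal K$ has $\|\mathbb E\,C(n,U)\|\le9/\delta$.

Apply this recursively, taking for $\mathcal L$ the sum of the previous spaces $\mathcal K$. The operators $C_k$ then act on mutually orthogonal spaces, so (A.3) holds with $c=9/\delta$. In this case the $N_k$ are non-random.

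*Step 4: the perturbation.* Set $\Delta_n=\sum_{i\le n}s_iU_k(V_i)$ if $n=N_k$, and $\Delta_n=0$ for all other $n$. By (A.3), $\sum_k\mathbb E\langle v,\Delta_{N_k}\rangle^2<\infty$ for each $v$. Hence, adding $\Delta_n$ to the slope of the estimator in C3 preserves C2.

For $i\le N_k$, write $\langle V_i,\Delta_{N_k}\rangle=s_ih_{ik}+e_{ik}$, where

$$h_{ik}=\langle V_i,U_k(V_i)\rangle,\qquad e_{ik}=\sum_{l\le N_k,\ l\ne i}s_l\langle V_i,U_k(V_l)\rangle.$$

Independence and (A.3) give

$$\sum_k\mathbb E\left\{\frac1{N_k}\sum_{i\le N_k}\frac{e_{ik}^2}{1+\|V_i\|^2}\right\}\le\sum_k\mathbb E\,\frac{\langle V,C_kV\rangle}{1+\|V\|^2}\le c.$$

The empirical distributions of the $\|V_i\|$ are tight, so $e_{ik}\approx0$ almost surely. Along $n=N_k$, the new residuals therefore satisfy $\widehat\epsilon_i\approx\epsilon_i-s_ih_{ik}/\sigma_0$.

Choose $\omega>0$ with $\mathbb E\cos(\omega\epsilon)>0$ and $\cos(\omega/\sigma_0)<1$. Given $(N_k,U_k)$, the variables $\cos\{\omega(\epsilon_i-s_ih_{ik}/\sigma_0)\}$ are i.i.d., with mean at most

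$$\big[1-\delta\{1-\cos(\omega/\sigma_0)\}\big]\,\mathbb E\cos(\omega\epsilon).$$

Since $N_k\ge k$, Hoeffding's inequality, the Borel–Cantelli lemma and Lemma A.1 yield

$$\limsup_k\int\cos(\omega u)\,d\widehat G_{N_k}(u)<\int\cos(\omega u)\,dG(u)\quad\text{a.s.}$$

It follows that $\liminf_k\|\widehat G_{N_k}-G\|_\infty>0$ almost surely. This excludes strong stability. When the $N_k$ are non-random, it also excludes weak stability.

*Step 5: removing the randomization.* Suppose that $V$ takes only countably many values $v_l$, and put $B=\sum_l2^{-l}v_l\otimes v_l/(1+\|v_l\|^2)$. Then $Q(V;B,\mathbb H)<\infty$ almost surely. So S holds, and W holds with $B_n=B/n$.

Hence, if S or W fails, there is almost surely a first index $\iota$ such that $V_\iota$ is not an atom of the law of $V$. Given $\iota$, a measurable function of $V_\iota$ is uniform and independent of the later observations. Use it to generate all the $s_i$ and $(N_k,U_k)$, and restrict the sums to $\iota<i\le n$. Step 4 applies conditionally on $\iota$, because finitely many residuals do not affect the limits. Now $\Delta_n$ is a function of $V_1,\dots,V_n$. □

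Since $\tau(\mathcal M)$ is the trace norm of $\Gamma^{1/2}\Pi_{\mathcal M}$, it is increasing in $\mathcal M$ and subadditive over orthogonal sums. Eigenvalue interlacing and $\sum_k\lambda_k<\infty$ also give

$$\sup_{\dim\mathcal M\le d}\tau(\mathcal M)\le\sum_{k\le d}\lambda_k^{1/2}=o(\sqrt d),\qquad d\lambda_d\to0.\tag{A.4}$$

**Proof of Theorem 3.** Put $B_n=(\tau_n/n)(\Pi_{\mathcal M_n}\Gamma\Pi_{\mathcal M_n})^{1/2}$. Diagonalization gives $\operatorname{tr}B_n=\tau_n^2/n$ and $\mathbb EQ(V;B_n,\mathcal M_n)\le n$. This proves sufficiency in (a).

For nested spaces $\tau_n$ is non-decreasing, so the series in (b) converges if and only if $\sum_k2^{-k}\tau_{2^k}^2<\infty$. In that case $B=\sum_kB_{2^k}$ belongs to $\mathcal T$. For $2^{k-1}<n\le2^k$ we have $\mathbb EQ(V;B,\mathcal M_n)\le\mathbb EQ(V;B_{2^k},\mathcal M_{2^k})\le2n$, which gives S.

For the converses, we may enlarge the operators in S and W so that they are injective. For finite–dimensional $\mathcal K$, the variable $Q=Q(V;B,\mathcal K)$ is a non-negative Gaussian quadratic form, so $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge\mathbb EQ/2)\ge1/12$. Thus the bounds $O_{\mathbb P}(n)$ in S and W also hold in expectation.

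Let $\Gamma_{\mathcal K}$ be the compression of $\Gamma$ to $\mathcal K$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt product gives

$$\tau(\mathcal K)^2\le\operatorname{tr}(B_{\mathcal K})\operatorname{tr}(B_{\mathcal K}^{-1}\Gamma_{\mathcal K})=\operatorname{tr}(B_{\mathcal K})\,\mathbb EQ(V;B,\mathcal K).\tag{A.5}$$

Under W, this yields $\tau_n^2=o(n)$.

Under S, apply (A.5) to $\mathcal K_0=\mathcal M_1$ and $\mathcal K_k=\mathcal M_{2^k}\ominus\mathcal M_{2^{k-1}}$. We have $\mathbb EQ(V;B,\mathcal K_k)=O(2^k)$ and $\sum_k\operatorname{tr}B_{\mathcal K_k}\le\operatorname{tr}B$. Hence $a_k=2^{-k/2}\tau(\mathcal K_k)$ is square summable. By subadditivity,

$$2^{-k/2}\tau_{2^k}\le\sum_{l\le k}2^{-(k-l)/2}a_l,$$

and the right hand side is square summable by Young's inequality. □

**Proof of Theorem 1(b) and (c).** (b) Choose increasing $n_k$ and mutually orthogonal spaces $\mathcal K_k\subset\mathcal M_{n_k}$ of dimension $d_k=2^kn_k$. This is possible because $\limsup p_{1,n}/n=\infty$. Let

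$$\Gamma=\Gamma_0+\sum_k2^{-k}d_k^{-1}\Pi_{\mathcal K_k},$$

with $\Gamma_0\in\mathcal T$ injective. Then $\tau_{n_k}\ge(2^{-k}d_k)^{1/2}=\sqrt{n_k}$. By Theorem 3, W fails, and the necessity proof of Theorem 2 applies.

(c) Choose increasing $N_k$ with $\sum_kN_k/p_{2,N_k}<\infty$. For each $z$, take the first $B$-spline of $\mathcal S_{N_k}$ that is positive at $z$, and rescale it to a function $u_{k,z}$ with $u_{k,z}(z)=1$. Its support has length $O(1/p_{2,N_k})$. At $n=N_k$, add $\zeta_k=\sum_{i\le N_k}s_iu_{k,Z_i}$ to the estimator in C3.

Uniformly in $z$, $\mathbb P(\zeta_k(z)\ne0)=O(N_k/p_{2,N_k})$, so C2 is preserved by the Borel–Cantelli lemma. The same bound holds for $\mathbb P(\zeta_k(Z_i)\ne s_i)$. Hence $\zeta_k(Z_i)\approx s_i$ almost surely. The end of Step 4 now applies with $h_{ik}=1$. The signs can be generated from $Z_1$, as in Step 5. □

**Proof of Corollary 1.** (a) We have $\mathbb EQ(V;\Gamma^{1/2},\mathbb H)\le\sum_k\lambda_k^{1/2}$, so S holds.

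(b) Here $\tau_n\asymp p_{1,n}^{1-a/2}$, and Theorems 2 and 3 apply.

(c) We have $\Gamma=JJ^*$, where $Jf(t)=\int_0^tf$ has singular values $\{(k-1/2)\pi\}^{-1}$. Thus $\tau_n$ is the trace norm of $\Pi_{\mathcal M_n}J$.

For equally spaced knots, $\|g-\Pi_{\mathcal M_n}g\|\le C\|g'\|/p_{1,n}$ for every absolutely continuous $g$ with $g'\in\mathbb H$, where $C$ depends only on the order (Schumaker, 1981, Chapter 6). Therefore $\|J-\Pi_{\mathcal M_n}J\|\le C/p_{1,n}$. The first $p_{1,n}$ singular values of $\Pi_{\mathcal M_n}J$ are then within $C/p_{1,n}$ of those of $J$, and the others vanish. Hence $\tau_n=\pi^{-1}\log p_{1,n}+O(1)$, and Theorems 2 and 3 apply. □

**Proof of Theorem 4.** *Step 1: the estimator.* Take $c>0$ with $\tau_{2^k}\ge8c\,2^{k/2}$ for large $k$. Choose $m_k\to\infty$ such that $m_k\le k$ and $\dim\mathcal M_{m_k}\le2^k$ for large $k$.

Starting from a large $k$, we construct mutually orthogonal spaces $\mathcal K_k\subset\mathcal M_{2^k}$ with the following properties:

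- $\mathcal K_k$ is orthogonal to $\phi_1,\dots,\phi_{2^k}$ and to $\Gamma\mathcal M_{m_k}$;
- the compression $\Gamma_k$ of $\Gamma$ to $\mathcal K_k$ is invertible;
- $t_k=\tau(\mathcal K_k)$ lies between $c\,2^{k/2}$ and $2c\,2^{k/2}$.

Removing the earlier spaces from $\mathcal M_{2^k}$ lowers $\tau$ by at most $\sum_{l<k}t_l\le5c\,2^{k/2}$. The first property removes at most $2^{k+1}$ further dimensions, which costs $o(2^{k/2})$ by (A.4). The remaining space thus has $\tau\ge c\,2^{k/2}$. Take eigenvectors of the compression of $\Gamma$ to it, with positive eigenvalues, until the square roots of these eigenvalues first add up to at least $c\,2^{k/2}$. The excess is at most $\lambda_1^{1/2}$, so their span can be taken as $\mathcal K_k$.

Let $\Pi_k=\Pi_{\mathcal K_k}$ and $\xi_i=\Gamma_k^{-1/2}\Pi_kV_i$, which is standard Gaussian in $\mathcal K_k$. Let $(\widetilde\alpha,\widetilde\beta,\widetilde\sigma)$ be the given estimator at sample size $m_k$, and put $r_i=(Y_i-\widetilde\alpha-\langle V_i,\widetilde\beta\rangle)/\widetilde\sigma$. For $2^k\le n<2^{k+1}$, keep $\widetilde\alpha$ and $\widetilde\sigma$ and define

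$$\beta_n^\star=\widetilde\beta+\frac{\widetilde\sigma}{t_k}\sum_{m_k<i\le n}\psi(r_i)\,\xi_i\ \in\mathcal M_n.$$

*Step 2: C2 holds.* Put $b=\widetilde\beta-\beta_0$. By C2 and Lemma A.3, $\|b\|_\Gamma\xrightarrow{a.s.}0$, and the events

$$E_k=\{|\widetilde\alpha-\alpha_0|\le1,\ \|b\|_\Gamma\le1,\ \sigma_0/2\le\widetilde\sigma\le2\sigma_0\}$$

occur for all large $k$, almost surely.

Fix $v$, condition on the first $m_k$ observations and work on $E_k$. The variables $\psi(r_i)\langle v,\xi_i\rangle$, $i>m_k$, are i.i.d. with second moment at most $C\|\Pi_kv\|^2$, where $C$ does not depend on $k$. This is clear for bounded $\psi$. Otherwise, it follows from the linear growth of $\psi$, the independence of $\epsilon_i$ and $V_i$, and Gaussian fourth moments.

Write $\langle v,\xi_i\rangle=\langle V_i,u\rangle$, with $u=\Gamma_k^{-1/2}\Pi_kv\in\mathcal K_k$. Gaussian integration by parts bounds the absolute value of the mean of these variables by $C|\langle b,\Gamma u\rangle|$. The first property of $\mathcal K_k$ gives

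$$|\langle b,\Gamma u\rangle|=|\langle\beta_0,\Gamma u\rangle|\le\|\beta_0\|\,\lambda_{2^k}^{1/2}\,\|\Gamma^{1/2}u\|=\|\beta_0\|\,\lambda_{2^k}^{1/2}\,\|\Pi_kv\|.$$

The means therefore contribute $O\{(2^k\lambda_{2^k})^{1/2}\}$ to $\langle v,\beta_n^\star-\widetilde\beta\rangle$, which tends to $0$ by (A.4).

Fix $\delta>0$. By Kolmogorov's maximal inequality, the conditional probability that the centred part exceeds $\delta$ in absolute value for some $n\in[2^k,2^{k+1})$ is at most $C'\|\Pi_kv\|^2/\delta^2$. These bounds are summable, because the spaces $\mathcal K_k$ are orthogonal. Hence $\langle v,\beta_n^\star-\beta_0\rangle\xrightarrow{a.s.}0$.

*Step 3: the residuals.* For $m_k<i\le n$, the new residuals are

$$\widehat\epsilon_i=r_i-t_k^{-1}\sum_{m_k<l\le n}M_{il}\,\psi(r_l),\qquad M_{il}=\langle\xi_i,\Gamma_k^{1/2}\xi_l\rangle.$$

Let $N=2^{k+1}$ and $\mathbf M=(M_{il})_{i,l\le N}$. The eigenvalues $\nu_l$ of $\Gamma_k$ satisfy $\max_l\nu_l\le\lambda_{2^k}=o(1/N)$ and $\sum_l\nu_l\le\sum_{l>2^k}\lambda_l=o(1)$.

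For a unit vector $\mathbf a$, the form $\mathbf a^t\mathbf M\mathbf a$ is distributed as $\sum_l\nu_l^{1/2}g_l^2$, with $g_l$ independent standard normal. Its mean is $t_k$. By Lemma 1 of Laurent and Massart (2000),

$$\mathbb P\Big(|\mathbf a^t\mathbf M\mathbf a-t_k|>2\big(y\textstyle\sum_l\nu_l\big)^{1/2}+2y\max_l\nu_l^{1/2}\Big)\le2e^{-y}.$$

Take $y=4N$, so that the deviation is $o(\sqrt N)$. Apply the bound on a $1/4$-net of the unit sphere with at most $9^N$ points. The Borel–Cantelli lemma gives $\|t_k^{-1}\mathbf M-I\|\xrightarrow{a.s.}0$, and the same bound applies to all principal submatrices.

Given the first $m_k$ observations, $\sum_{m_k<i\le N}\langle V_i,b\rangle^2$ is $\|b\|_\Gamma^2$ times a chi-squared variable with at most $N$ degrees of freedom. It is therefore $o(N)$ almost surely. Thus $r_i\approx\epsilon_i$, and $n^{-1}\sum_{m_k<i\le n}\psi(r_i)^2$ remains bounded. Since $m_k=o(n)$, we conclude that

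$$\widehat\epsilon_i\approx r_i-\psi(r_i)\approx\epsilon_i-\psi(\epsilon_i)\quad\text{a.s.}$$

Lemma A.1 completes the proof. □

## References

Bartlett, P.L., Long, P.M., Lugosi, G., Tsigler, A., 2020. Benign overfitting in linear regression. Proceedings of the National Academy of Sciences 117, 30063–30070.

Belkin, M., Rakhlin, A., Tsybakov, A.B., 2019. Does data interpolation contradict statistical optimality? Proceedings of Machine Learning Research 89, 1611–1619.

Bianco, A.M., Boente, G., 2023. Addressing robust estimation in covariate–specific ROC curves. Econometrics and Statistics. doi:10.1016/j.ecosta.2023.04.001.

Bianco, A.M., Boente, G., González-Manteiga, W., 2022. Robust consistent estimators for ROC curves with covariates. Electronic Journal of Statistics 16, 4133–4161.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

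Gervini, D., Yohai, V.J., 2002. A class of robust and fully efficient regression estimators. Annals of Statistics 30, 583–616.

González-Manteiga, W., Pardo-Fernández, J.C., Van Keilegom, I., 2011. ROC curves in non-parametric location-scale regression models. Scandinavian Journal of Statistics 38, 169–184.

Hörmann, S., Kuenzer, T., Rice, G., 2021. Estimating the conditional distribution in functional regression problems. arXiv:2105.01412.

Inácio, V., González-Manteiga, W., Febrero-Bande, M., Gude, F., Alonzo, T., Cadarso-Suárez, C., 2012. Extending induced ROC methodology to the functional context. Biostatistics 13, 594–608.

Komlós, J., Pach, J., Woeginger, G., 1992. Almost tight bounds for ε-nets. Discrete and Computational Geometry 7, 163–173.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics 28, 1302–1338.

Mammen, E., 1996. Empirical process of residuals for high-dimensional linear models. Annals of Statistics 24, 307–335.

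Muthukumar, V., Vodrahalli, K., Subramanian, V., Sahai, A., 2020. Harmless interpolation of noisy data in regression. IEEE Journal on Selected Areas in Information Theory 1, 67–83.

Neumeyer, N., Selk, L., 2024. Testing for changes in the error distribution in functional linear models. arXiv:2411.04522.

Pepe, M.S., 1998. Three approaches to regression analysis of receiver operating characteristic curves for continuous test results. Biometrics 54, 124–135.

Pepe, M.S., 2003. The Statistical Evaluation of Medical Tests for Classification and Prediction. Oxford University Press, New York.

Pietsch, A., 1967. Absolut p-summierende Abbildungen in normierten Räumen. Studia Mathematica 28, 333–353.

Portnoy, S., 1986. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. Annals of Statistics 14, 1152–1170.

Sazonov, V., 1958. A remark on characteristic functionals. Theory of Probability and Its Applications 3, 188–192.

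Schumaker, L., 1981. Spline Functions: Basic Theory. Wiley, New York.

Vapnik, V.N., Chervonenkis, A.Ya., 1971. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16, 264–280.

Wenocur, R.S., Dudley, R.M., 1981. Some special Vapnik–Chervonenkis classes. Discrete Mathematics 33, 313–318.
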